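\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{Rule}{Rule}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A short convergence proof for the subgradient method\\ with feasible inexact projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Aguiar, Ferreira and Prudente for the $\epsilon$-subgradient method with feasible inexact projections and exogenous stepsizes. The iterates are compared with a ball instead of a point. Both assertions of the theorem then follow from one summed inequality, with no bound on the subgradients. The same lemma yields their convergence theorems for Polyak's stepsizes and for dynamic stepsizes, including the resets to the record point.
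\end{abstract}

\noindent{\bf Keywords:} Subgradient method, feasible inexact projection, level method.

\section{Introduction}

The projected subgradient method, which goes back to the work of Shor and Polyak in the 1960s \cite{Polyak1967,Polyak1969,Shor}, minimizes a convex function over a closed convex set by alternating subgradient steps and projections. Since projections can be expensive, Aguiar, Ferreira and Prudente \cite{AFP} introduced the {\it Subgradient-InexP method}, which accepts any feasible point that satisfies the variational inequality of the projection up to a relative error. Their main theorem \cite[Theorem~7]{AFP} concerns exogenous stepsizes. It states that the lower limit of the objective values is the optimal value, finite or not, and that the iterates converge to a solution whenever one exists. Companion results cover Polyak's stepsizes and dynamic stepsizes \cite[Theorems~10 and~12]{AFP}.

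Our purpose is to give a simpler proof of the main theorem, and to derive the two companions from the same lemma. The proof in \cite{AFP}, the only one we know for this method, follows the pattern of \cite{AIS}. It shows that the iterates are quasi-Fej\'er convergent to an auxiliary set and hence bounded. It then quotes the boundedness of $\epsilon$-subdifferentials on bounded sets, and only after that can it use the divergence of the series of stepsizes. Four lemmas and two quoted results are involved. The recent analysis of the exact method in \cite{LZZS} also passes from bounded iterates to bounded subgradients. Our proof removes this passage. It consists of one lemma and one summation, and it takes for granted only the continuity of convex functions on $\R^n$ and the compactness of closed balls.

The main tool is the basic inequality of \cite[Lemma~4]{AFP}, which descends from \cite[Lemma~1.1]{CL}, with the comparison point replaced by a ball. The idea of placing a ball inside a sublevel set is due to Polyak \cite{Polyak1967} and Shor \cite{Shor}, who used it for exact subgradients normalized to unit length; see also \cite[Theorem~3.2.2]{Nesterov} and \cite{Grimmer}. In our setting the $\epsilon$-subgradient $s$ is divided by $\max\{1,\|s\|\}$. We therefore keep two terms in the inequality: the radius of the ball, which is effective when $s$ is large, and the gap in function values, which is effective when $s$ is small. Together they cancel the normalization.

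For the dynamic stepsize, which originates in \cite{Brannlund} and was analyzed with exact projections in \cite{GK,NB}, we shrink the ball towards the record point. Related uses of convexity to control the level appear in \cite{GK,KLL}. The resulting proof is shorter than that of \cite[Theorem~12]{AFP}, and it accounts for the resets to the record point, which the latter does not. For Polyak's stepsize we use the classical argument of \cite{Polyak1969}, and claim no simplification beyond the common lemma. The complexity bounds \cite[Theorems~8 and~11]{AFP} follow as corollaries. The bound \cite[Theorem~13]{AFP} for the dynamic stepsize is not considered here.

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:method} recalls the method and its three stepsize rules. The convergence proofs are in Section~\ref{sec:analysis}, and Section~\ref{sec:concl} contains final comments.

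\section{Notation and definitions}\label{sec:not}

Let $C\subset\R^n$ be nonempty, closed and convex, and let $f:\R^n\to\R$ be convex, hence continuous. We consider the problem
\[
\min\{f(x):~x\in C\},
\]
with optimal value $f^*:=\inf_{x\in C}f(x)\geq-\infty$ and solution set $\Omega^*$, which may be empty. For $y\in\R^n$ and $r\geq0$, let $B(y,r)$ be the closed ball with center $y$ and radius $r$, and put
\[
F(y,r):=\max\{f(z):~z\in B(y,r)\}.
\]
By continuity, $F(y,r)\to F(y,0)=f(y)$ as $r\downarrow0$.

For $\epsilon\geq0$, we write $s\in\partial_\epsilon f(x)$ when $f(z)\geq f(x)+\langle s,z-x\rangle-\epsilon$ for all $z\in\R^n$, and we set $\partial f:=\partial_0f$. Maximizing both sides over $z\in B(y,r)$ gives
\begin{equation}\label{eq:ball}
F(y,r)\geq f(x)+\langle s,y-x\rangle+r\|s\|-\epsilon,\qquad s\in\partial_\epsilon f(x).
\end{equation}

\begin{remark}\label{rem:bounded}
For $y=x$ and $r=1$, inequality \eqref{eq:ball} reads $\|s\|\leq F(x,1)-f(x)+\epsilon$. Hence, if $s_k\in\partial_{\epsilon_k}f(x_k)$ and the sequences $\{x_k\}$ and $\{\epsilon_k\}$ are bounded, then so is $\{s_k\}$. The proof of the main theorem does not use this fact.
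\end{remark}

\section{Subgradient-InexP method}\label{sec:method}

The definition, the algorithm and the rules in this section come from \cite{AFP}.

\begin{definition}\label{def:proj}
Let $\gamma,\theta,\lambda\geq0$, and let $\varphi_{\gamma,\theta,\lambda}:(\R^n)^3\to\R_+$ be a tolerance function satisfying
\[
\varphi_{\gamma,\theta,\lambda}(u,v,w)\leq\gamma\|v-u\|^2+\theta\|w-v\|^2+\lambda\|w-u\|^2,\qquad\forall~u,v,w\in\R^n.
\]
The set of feasible inexact projections of $v\in\R^n$ onto $C$ relative to $u\in C$ is
\[
{\cal P}_C(\varphi_{\gamma,\theta,\lambda},u,v):=\{w\in C:~\langle v-w,y-w\rangle\leq\varphi_{\gamma,\theta,\lambda}(u,v,w),\quad\forall~y\in C\}.
\]
\end{definition}

Throughout, we fix $\mu\geq0$ and parameters $\gamma_k\in[0,\bar\gamma]$, $\theta_k\in[0,1/2]$ and $\lambda_k\in[0,\bar\lambda]$, where $\bar\lambda<1/2$. We also set
\[
\nu:=\frac{1+2\bar\gamma}{1-2\bar\lambda},\qquad\qquad\rho:=\nu+2\mu.
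\]

\begin{algo}[Subgradient-InexP method]\label{alg:main}\leavevmode
\begin{description}
\item[Step 0.] Start from $x_0\in C$ with $k=0$.
\item[Step 1.] Stop if $0\in\partial f(x_k)$. If not, pick $s_k\in\partial_{\epsilon_k}f(x_k)\setminus\{0\}$, a stepsize $t_k\geq0$, and a point
\[
x_k^+\in{\cal P}_C(\varphi_{\gamma_k,\theta_k,\lambda_k},x_k,x_k-t_ks_k).
\]
\item[Step 2.] Put $x_{k+1}:=x_k^+$, increase $k$ by one, and return to Step~1.
\end{description}
\end{algo}

The separate symbol $x_k^+$ is needed only in Section~\ref{sec:dyn}, where $x_{k+1}$ may be overwritten. The numbers $t_k$ and $\epsilon_k$ obey one of the following rules.

\begin{Rule}[Exogenous stepsize]\label{rule:exo}
Given $\alpha_k\geq0$ with $\sum_k\alpha_k=+\infty$ and $\sum_k\alpha_k^2<+\infty$, let
\[
0\leq\epsilon_k\leq\mu\alpha_k,\qquad\qquad t_k:=\frac{\alpha_k}{\max\{1,\|s_k\|\}}.
\]
\end{Rule}

\begin{Rule}[Polyak's stepsize]\label{rule:pol}
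Suppose that $\Omega^*\neq\varnothing$, and let $0<\underline\beta\leq\beta_k\leq\bar\beta<2/\rho$. With the level $f_k^{lev}:=f^*$, let
\begin{equation}\label{eq:levelstep}
0\leq\epsilon_k\leq\mu\beta_k[f(x_k)-f_k^{lev}],\qquad\qquad t_k:=\beta_k\frac{f(x_k)-f_k^{lev}}{\|s_k\|^2}.
\end{equation}
\end{Rule}

\begin{Rule}[Dynamic stepsize]\label{rule:dyn}
Let $0<\underline\beta\leq\beta_k\leq\bar\beta<2/\rho$. Use \eqref{eq:levelstep} with the level $f_k^{lev}<f(x_k)$ supplied by Algorithm~\ref{alg:dyn} below, and write $\tilde t_k:=t_k\|s_k\|$.
\end{Rule}

These hypotheses are slightly weaker than those of \cite{AFP}. There $\sup_k\theta_k<1/2$, the sequence $\{\epsilon_k\}$ is nonincreasing (and positive in Rules~\ref{rule:pol} and~\ref{rule:dyn}), and $\bar\beta<1/\rho$ in Rule~\ref{rule:pol}. The method stops only at a solution, so {\it we assume, as in \cite{AFP}, that the sequence $\{x_k\}$ is infinite.}

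\section{Analysis of the subgradient-InexP method}\label{sec:analysis}

The following lemma holds for any stepsizes. Its case $r=0$ is \cite[Lemma~4]{AFP}. The first part of the proof condenses that of \cite[Lemma~3]{AFP}, itself a variant of a lemma in \cite{DFP}.

\begin{lemma}\label{le:main}
For every $k$ we have $\|x_k^+-x_k\|\leq\sqrt\nu\,t_k\|s_k\|$ and, for all $y\in C$ and $r\geq0$,
\begin{equation}\label{eq:main}
\|x_k^+-y\|^2+2t_k\big[f(x_k)-F(y,r)+r\|s_k\|\big]\leq\|x_k-y\|^2+\nu t_k^2\|s_k\|^2+2t_k\epsilon_k.
\end{equation}
\end{lemma}

\begin{proof}
Write $u=x_k$, $v=x_k-t_ks_k$ and $w=x_k^+$. By Definition~\ref{def:proj} and $\theta_k\leq1/2$, every $y\in C$ satisfies
\begin{align*}
\|w-y\|^2&=\|v-y\|^2-\|w-v\|^2+2\langle v-w,y-w\rangle\\
&\leq\|v-y\|^2+2\bar\gamma\|v-u\|^2+2\bar\lambda\|w-u\|^2.
\end{align*}
The choice $y=u$ gives $\|w-u\|^2\leq\nu\|v-u\|^2$, which is the first claim. Substituting it back, and using $2\bar\gamma+2\bar\lambda\nu=\nu-1$, we get
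\[
\|w-y\|^2\leq\|v-y\|^2+(\nu-1)\|v-u\|^2=\|x_k-y\|^2+2t_k\langle s_k,y-x_k\rangle+\nu t_k^2\|s_k\|^2.
\]
Bounding $\langle s_k,y-x_k\rangle$ by \eqref{eq:ball} gives \eqref{eq:main}.
\end{proof}

\subsection{Analysis of the method with exogenous stepsize}

We can now prove the main theorem, \cite[Theorem~7]{AFP}.

\begin{theorem}\label{th:exo}
Under Rule~\ref{rule:exo}, $\liminf_kf(x_k)=f^*$. Moreover, if $\Omega^*\neq\varnothing$, then $\{x_k\}$ converges to a point of $\Omega^*$.
\end{theorem}

\begin{proof}
Rule~\ref{rule:exo} says that $\max\{t_k,t_k\|s_k\|\}=\alpha_k$, so the last two terms of \eqref{eq:main} add up to at most $\rho\alpha_k^2$. Summing \eqref{eq:main} we obtain, for all $y\in C$, $r\geq0$ and $i<j$,
\begin{equation}\label{eq:sum}
\|x_j-y\|^2+2\sum_{k=i}^{j-1}t_k\big[f(x_k)-F(y,r)+r\|s_k\|\big]\leq\|x_i-y\|^2+\rho\sum_{k=i}^{j-1}\alpha_k^2.
\end{equation}

Suppose that $\liminf_kf(x_k)>f(y)$ for some $y\in C$. By continuity, there are $r>0$ and $i$ such that $f(x_k)\geq F(y,r)+r$ for all $k\geq i$. The $k$th summand on the left of \eqref{eq:sum} is then at least $r(t_k+t_k\|s_k\|)\geq r\alpha_k$. As $j\to\infty$, the left side tends to $+\infty$ while the right side stays bounded, a contradiction. Since the iterates are feasible, $\liminf_kf(x_k)=f^*$.

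For $y\in\Omega^*$ and $r=0$ the summands are nonnegative, so
\begin{equation}\label{eq:tail}
\sup_{j>i}\|x_j-y\|^2\leq\|x_i-y\|^2+\rho\sum_{k\geq i}\alpha_k^2.
\end{equation}
Thus, if $\Omega^*\neq\varnothing$, then $\{x_k\}$ is bounded, and it has a convergent subsequence along which $f$ tends to $f^*$. Its limit $x_*$ lies in $\Omega^*$. Take $y=x_*$ in \eqref{eq:tail} and let $i\to\infty$ along this subsequence. The right side tends to $0$, and therefore $x_j\to x_*$.
\end{proof}

\begin{remark}
The proof of the first assertion bounds neither $\{x_k\}$ nor $\{s_k\}$, and so it applies more widely. With $y$, $r$ and $i$ as in that proof, \eqref{eq:main} gives
\[
\|x_{k+1}-y\|^2\leq\|x_k-y\|^2-\alpha_k(2r-\nu\alpha_k-2\epsilon_k),\qquad k\geq i.
\]
Hence $\liminf_kf(x_k)=f^*$ as soon as $\alpha_k\to0$, $\epsilon_k\to0$ and $\sum_k\alpha_k=+\infty$.
\end{remark}

Inequality \eqref{eq:sum} also contains the complexity bound of \cite[Theorem~8]{AFP}.

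\begin{corollary}
Under Rule~\ref{rule:exo}, let $x_*\in\Omega^*$. Then $\Gamma:=\sup_k\max\{1,\|s_k\|\}$ is finite and, for every $N$ with $\sum_{k=0}^N\alpha_k>0$,
\[
\min_{0\leq k\leq N}f(x_k)-f^*\leq\Gamma\,\frac{\|x_0-x_*\|^2+\rho\sum_{k=0}^N\alpha_k^2}{2\sum_{k=0}^N\alpha_k}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{th:exo} and Remark~\ref{rem:bounded} give $\Gamma<+\infty$. Use $t_k\geq\alpha_k/\Gamma$ in \eqref{eq:sum} with $y=x_*$, $r=0$, $i=0$ and $j=N+1$.
\end{proof}

\subsection{Analysis of the method with Polyak's stepsize}

We first specialize \eqref{eq:main} to the stepsize \eqref{eq:levelstep}, which is common to Rules~\ref{rule:pol} and~\ref{rule:dyn}. For this stepsize, the last two terms of \eqref{eq:main} add up to at most $\rho\bar\beta\,t_k[f(x_k)-f_k^{lev}]$. Setting $\kappa:=\underline\beta(2-\rho\bar\beta)>0$, we conclude that, for $y\in C$ and $r\geq0$,
\begin{equation}\label{eq:level}
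F(y,r)\leq f_k^{lev}\quad\Longrightarrow\quad\|x_k^+-y\|^2+2rt_k\|s_k\|+\kappa\frac{[f(x_k)-f_k^{lev}]^2}{\|s_k\|^2}\leq\|x_k-y\|^2.
\end{equation}
The case $r=0$ gives the next result. It contains \cite[Theorems~10 and~11]{AFP}, because $\kappa\geq\underline\beta$ when $\bar\beta<1/\rho$.

\begin{theorem}\label{th:pol}
Under Rule~\ref{rule:pol}, $\{x_k\}$ converges to a point $x_*\in\Omega^*$. Moreover, $c:=\sup_k\|s_k\|$ is finite and
\[
\min_{0\leq k\leq N}f(x_k)-f^*\leq\frac{c\,\|x_0-x_*\|}{\sqrt{\kappa(N+1)}},\qquad N=0,1,\ldots.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:level} with $r=0$, the distance $\|x_k-y\|$ is nonincreasing for each $y\in\Omega^*$. So $\{x_k\}$ is bounded, $\{\epsilon_k\}$ is bounded by \eqref{eq:levelstep}, and $c<+\infty$ by Remark~\ref{rem:bounded}. Summing \eqref{eq:level} gives
\[
\kappa\sum_{k=0}^\infty[f(x_k)-f^*]^2\leq c^2\|x_0-y\|^2,\qquad y\in\Omega^*.
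\]
Hence $f(x_k)\to f^*$, and $\{x_k\}$ has a cluster point $x_*\in\Omega^*$. Since $\|x_k-x_*\|$ is nonincreasing, $x_k\to x_*$. The last display with $y=x_*$ gives the bound.
\end{proof}

\subsection{Analysis of the method with dynamic stepsize}\label{sec:dyn}

In \cite[Algorithm~2]{AFP} the levels are generated by the following scheme, which comes from \cite{Brannlund,GK}.

\begin{algo}[Subgradient-InexP method with dynamic stepsize]\label{alg:dyn}\leavevmode
\begin{description}
\item[Step 0.] Given $x_0\in C$, $\delta_0>0$ and $R>0$, put $k=\ell=k(0)=0$, $\sigma_0=0$ and $f_{-1}^{rec}=+\infty$.
\item[Step 1.] Let $(f_k^{rec},x_k^{rec})$ be $(f(x_k),x_k)$ if $f(x_k)<f_{k-1}^{rec}$, and $(f_{k-1}^{rec},x_{k-1}^{rec})$ otherwise.
\item[Step 2.] Stop if $0\in\partial f(x_k)$.
\item[Step 3.] (Descent.) If $f(x_k)\leq f_{k(\ell)}^{rec}-\delta_\ell/2$, put $k(\ell+1)=k$, $\sigma_k=0$ and $\delta_{\ell+1}=\delta_\ell$, increase $\ell$ by one, and skip Step~4.
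\item[Step 4.] (Reset.) If $\sigma_k>R$, put $k(\ell+1)=k$, $\sigma_k=0$ and $\delta_{\ell+1}=\delta_\ell/2$, overwrite $x_k$ with $x_k^{rec}$, and increase $\ell$ by one.
\item[Step 5.] With $f_k^{lev}:=f_{k(\ell)}^{rec}-\delta_\ell$, compute $x_k^+$ by Step~1 of Algorithm~\ref{alg:main} and Rule~\ref{rule:dyn}.
\item[Step 6.] Put $x_{k+1}:=x_k^+$ and $\sigma_{k+1}:=\sigma_k+\tilde t_k$, increase $k$ by one, and return to Step~1.
\end{description}
\end{algo}

From here on, $x_k$ denotes the iterate after a possible reset. A reset never discards a new record, so $f_k^{rec}=\min_{j\leq k}f(x_j)$ and the convention does not affect $\inf_kf(x_k)$.

\begin{remark}\label{rem:groups}
The iterations fall into groups $K_\ell:=\{k:~k(\ell)\leq k<k(\ell+1)\}$, where $k(\ell+1):=+\infty$ if $\ell$ is never increased again. We call $\sum_{k\in K_\ell}\tilde t_k$ the {\it length} of $K_\ell$. A group ended by a reset has length greater than $R$, and an infinite group has length at most $R$. Moreover,
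\begin{equation}\label{eq:groups}
f(x_k)-f_k^{lev}>\delta_\ell/2\qquad\mbox{and}\qquad f_k^{lev}=f(x_{k(\ell)})-\delta_\ell,\qquad k\in K_\ell.
\end{equation}
The inequality is clear for $k=k(\ell)$, and for the other $k\in K_\ell$ it says that the test in Step~3 fails. The equality says that every group starts at a record point. This is clear for $\ell=0$ and after a reset, and a point that passes the test in Step~3 is, by the inequality, better than all its predecessors.
\end{remark}

The next result is \cite[Theorem~12]{AFP}. The first paragraph of its proof is the standard one; compare \cite{AFP,GK,NB}.

\begin{theorem}\label{th:dyn}
The iterates of Algorithm~\ref{alg:dyn} satisfy $\inf_kf(x_k)=f^*$.
\end{theorem}

\begin{proof}
Suppose that $m:=\inf_kf(x_k)>f^*$, so that $m$ is finite. Assume first that there are finitely many resets. Then $\delta_\ell$ is bounded away from $0$. Each descent lowers $f_{k(\ell)}^{rec}\geq m$ by at least $\delta_\ell/2$, so there are finitely many descents too, and some group $K_\ell$ is infinite. Its length is at most $R$, so $\{x_k\}$ is bounded by the first claim of Lemma~\ref{le:main}. By \eqref{eq:levelstep} and Remark~\ref{rem:bounded}, $c:=\sup_k\|s_k\|$ is finite. But then \eqref{eq:groups} gives $\tilde t_k\geq\underline\beta\delta_\ell/(2c)$ for all $k\in K_\ell$, and the length is infinite, a contradiction.

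Hence there are infinitely many resets, and $\delta_\ell\to0$. Choose $y\in C$ and $r>0$ with $\Delta:=m-F(y,r)>0$, and consider only those $\ell$ for which $\delta_\ell\leq\Delta$. For $k\in K_\ell$ we have $f_k^{lev}\geq m-\Delta=F(y,r)$, so $\|x_k^+-y\|\leq\|x_k-y\|$ by \eqref{eq:level}. Since $x_{k+1}$ is either $x_k^+$ or an earlier iterate, $D:=\sup_k\|x_k-y\|$ is finite.

Now shrink $B(y,r)$ towards $p:=x_{k(\ell)}$ by the factor $\tau:=\delta_\ell/\Delta\leq1$. The new ball $(1-\tau)p+\tau B(y,r)$ has center $y_\ell:=(1-\tau)p+\tau y\in C$ and radius $\tau r$. By convexity, $f(p)\geq m$ and \eqref{eq:groups},
\[
F(y_\ell,\tau r)\leq(1-\tau)f(p)+\tau F(y,r)\leq f(p)-\tau\Delta=f_k^{lev},\qquad k\in K_\ell.
\]
No reset occurs inside a group, so \eqref{eq:level} for this ball telescopes over $K_\ell$ and gives
\[
2\tau r\sum_{k\in K_\ell}\tilde t_k\leq\|p-y_\ell\|^2\leq\tau^2D^2.
\]
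Thus the length of $K_\ell$ is at most $\delta_\ell D^2/(2r\Delta)$, which tends to $0$. This is impossible, because infinitely many groups end with a reset and so have length greater than $R$.
\end{proof}

\begin{remark}
The proof in \cite{AFP} sums a one-step inequality, numbered (26) there, over all large $k$. Such a sum need not telescope across a reset, since the return to the record point may increase the distance to the comparison point. The proof above sums only within a group.
\end{remark}

\section{Conclusions}\label{sec:concl}

The three convergence theorems for the Subgradient-InexP method follow from inequality \eqref{eq:main}, in which the inexactness of the projection appears only through the constant $\nu$. The simplification comes from the term $r\|s_k\|$, gained by using the $\epsilon$-subgradient inequality on a whole ball. For exogenous stepsizes this term makes a bound on the subgradients unnecessary. For dynamic stepsizes it bounds the length of each group of iterations directly.

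\end{document}
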